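\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\bf Omnibus Change-Point Monitoring in Arbitrary Metric Spaces: Unbounded Order Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when every change in the marginal distribution of an object-valued time series can be detected from pairwise distances, with no assumption on the metric beyond separability. For each $r$, we construct two mutually singular distributions on a complete separable metric space that agree on all intersections of $r$ balls. Hence no distance statistic of fixed order characterizes equality of distributions, even for curves under the supremum norm. A monitor that compares each new observation with boundedly many others has power equal to its size against some fixed change. Conversely, if the number of comparisons grows arbitrarily slowly, one procedure works in every separable metric space. Under weak dependence, it has a pivotal false-alarm law, is consistent against all fixed marginal changes, and attains the $n^{-1/2}$ local detection boundary in every direction.
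\end{abstract}

\section{Introduction}

When observations are shapes, trees, curves or probability distributions, an analyst often has a natural distance between them and little else. A method that uses only the observed distances can be applied to all such data without a choice of coordinates. In sequential monitoring one also wants the method to be omnibus, because the form of a future change is unknown. This paper asks when these two requirements are compatible.

Most existing methods reconcile them by assuming that the metric is of negative type. The objects can then be embedded in a Hilbert space, where energy and kernel discrepancies become distances between means \citep{lyons2013,gretton2012}. \citet{zzs2026} use this embedding for retrospective change-point testing. \citet{zks2026}, whose work is our starting point, add a second embedding and obtain a pivotal, omnibus monitor for weakly dependent objects. Its local detection boundary is $n^{-1/2}$ or $n^{-1/4}$, depending on the direction of the change. \citet{bht2026} allow any separable metric space, but their omnibus guarantee requires a kernel that is already known to separate distributions. Negative type is a real restriction. It fails for the supremum distance between curves, for the Wasserstein distance between planar distributions \citep{naor2007}, and for many geodesic distances \citep{feragen2015}.

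A second group of methods uses more than two observations at a time. Ball divergence \citep{pan2018}, metric distribution functions \citep{wang2024} and distance profiles \citep{dubey2024} compare the masses of balls centred at sample points. These methods also need conditions on the space or the distributions, since \citet{davies1971} constructed two distinct measures on a compact metric space that agree on every ball. At the other extreme, the law of the distance matrix of an infinite sample determines a metric measure space \citep{gromov1999}. This leaves a natural question. Would intersections of two balls, or some other statistic of fixed order, give an analogue of the energy distance that is valid in every metric space?

We answer this question and its sequential counterpart. First, Theorem~\ref{th_pair} gives, for every $r$, two mutually singular distributions that agree on all intersections of $r$ balls. The case $r=1$ is due to Davies. His method uses finite graphs, and a trace identity shows that no finite graph can serve for $r=2$. The infinite graph that replaces them yields a counterexample to the approximation problem for Banach spaces; see Remark~\ref{rem_trace}. Second, Theorem~\ref{th_blind} shows that no statistic of fixed order characterizes equality of distributions. It also shows that a monitor comparing each new observation with at most $r$ others can be exactly powerless, however it selects the comparisons. Third, Theorems~\ref{th_null} and~\ref{th_power} show that any diverging number of comparisons suffices for pivotal, omnibus monitoring at the $n^{-1/2}$ boundary. No negative-type, moment or non-degeneracy condition is needed. Corollary~\ref{cor_iff} combines the two sides into a necessary and sufficient condition. To our knowledge, Theorem~\ref{th_pair} is new for every $r\geq2$, and no earlier distance-based monitor has these guarantees in all separable metric spaces.

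Section~\ref{sec_limits} presents the impossibility results, Section~\ref{sec_monitor} develops the monitor, and Section~\ref{sec_concl} concludes. Complete proofs are given in the appended supplementary material.

We use the following notation. All balls are closed, and all measures on metric spaces are Borel. The total variation norm of a signed measure $\nu=\nu^+-\nu^-$ is $\|\nu\|$, the total mass of $\nu^++\nu^-$. The law of a random element $X$ is $\law(X)$, and $|A|$ is the cardinality of a finite set $A$. The space $C[0,1]$ carries the supremum distance.

\section{Limits of Distance-Based Monitoring}\label{sec_limits}

Section~\ref{sec_setup} defines the procedures under study. Section~\ref{sec_pair} states the main construction, and Section~\ref{sec_conseq} derives its statistical consequences.

\subsection{Problem Setup}\label{sec_setup}

Let $X_1,X_2,\dots$ take values in a separable metric space $(\X,d)$. The first $n$ observations form a stable historical sample. Under $H_0$, the series is strictly stationary with marginal distribution $P$. Under the alternative, the marginal distribution changes after an unknown time $k^\ast\geq n$.

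At time $t$, a \emph{distance-based monitor} may request distances $d(X_i,X_j)$ with $i<j\leq t$, one after another. Each request, and the decision to raise an alarm, is a measurable function of the previous answers and an independent random seed. We write $\tau\in\{n+1,n+2,\dots\}\cup\{\infty\}$ for the alarm time.

\begin{definition}\label{def_order}
A distance-based monitor has \emph{degree} $r$ if, for every data sequence, each index $t>n$ occurs in at most $r$ requests during the whole run. A statistic has \emph{order} $s$ if it is a finite sum of bounded measurable functions, each depending only on the distances among at most $s$ specified observations.
\end{definition}

The degree places no limit on how often historical observations are used. The summands of a statistic may depend on $n$ and on the indices in any way. For example, the projected CUSUM of \citet{zks2026} has order two and its self-normalizer has order four. Kernel $U$-statistics based on a bounded function of $d$ have order two, and the empirical ball divergence has order four. In a space of negative type, the squared kernel discrepancy can be estimated consistently from disjoint pairs, that is, with degree one.

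\subsection{Distributions That Agree on Intersections of Balls}\label{sec_pair}

\begin{definition}
Two distributions $P$ and $Q$ on $(\X,d)$ are \emph{$r$-indistinguishable} if there is a closed set $S$ with $P(S)=Q(S)=1$ such that, for all $z_1,\dots,z_r\in S$, the vector
\[
\big(d(X,z_1),\dots,d(X,z_r)\big)
\]
has the same law under $X\sim P$ as under $X\sim Q$.
\end{definition}

The following theorem is our main result. Such distributions exist for every $r$, and they can be almost as far apart as the space allows.

\begin{theorem}\label{th_pair}
Let $r\geq1$ be an integer and $\eps\in(0,1)$. There are a complete separable metric space $(\X,d)$ of diameter one and mutually singular distributions $P,Q$ on $\X$ with the following properties.
\begin{enumerate}
\item[(a)] $P(B_1\cap\dots\cap B_r)=Q(B_1\cap\dots\cap B_r)$ for all balls $B_1,\dots,B_r$ in $\X$.
\item[(b)] There are closed sets $F_0,F_1$ at distance one from each other such that $P(F_0)\geq1-\eps$ and $Q(F_1)\geq1-\eps$.
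\end{enumerate}
In particular, $C[0,1]$ carries mutually singular $r$-indistinguishable distributions with bounded supports, for every $r$.
\end{theorem}

A measure on a separable Banach space is determined by its values on all balls \citep{preiss1991}. This does not conflict with the last assertion, because that result allows centres outside the supports. A distance-based procedure has no access to such centres.

The proof rests on the next lemma. It gives a signed measure that is close to a probability measure, yet vanishes on every common neighbourhood in an intersection graph.

\begin{lemma}\label{lem_graph}
For every integer $r\geq1$ and every $\eps>0$, there are a countable family $\V$ of nonempty finite sets, a probability measure $\pi$ on $\V$ and a signed measure $\nu$ on $\V$ such that $\nu(\V)=1$, $\|\nu-\pi\|\leq\eps$ and
\begin{equation}\label{eq_null}
\nu\{x\in\V:\ x\cap z_i\neq\varnothing\text{ for }i=1,\dots,s\}=0
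\end{equation}
for all $1\leq s\leq r$ and $z_1,\dots,z_s\in\V$.
\end{lemma}

\begin{remark}\label{rem_trace}
For $r\geq2$, the family $\V$ cannot be finite. Put $A_{xz}=\id\{x\cap z\neq\varnothing\}$ and let $W$ be diagonal with entries $\nu\{x\}$. Equation~\eqref{eq_null} gives $AWA=0$. For finite $\V$, the matrix $AW$ would be nilpotent, so that $\nu(\V)=\operatorname{tr}(AW)=0$.

For infinite $\V$, the same identities give a nuclear representation of the zero operator with trace one, on the closed span of the rows of $A$ in $\ell^\infty(\V)$. By the criterion of \citet{grothendieck1955}, this space lacks the approximation property. Lemma~\ref{lem_graph} therefore implies the theorem of \citet{enflo1973}. Our proof is self-contained, but it borrows the plan of telescoping over rapidly growing levels from Enflo and \citet{davie1973}, and the use of nearly disjoint blocks from \citet{szankowski1978}. The additional requirements here are that the matrix be symmetric and $\{0,1\}$-valued with unit diagonal, and that products of $r$ rows integrate to zero.
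\end{remark}

\subsection{Consequences for Monitoring and Testing}\label{sec_conseq}

Let $\Pb_0$ be the law under which the $X_t$ are independent with distribution $P$. Let $\Pb_1$ be the law under which they are independent, with distribution $P$ for $t\leq k^\ast$ and $Q$ for $t>k^\ast$.

\begin{theorem}\label{th_blind}
Suppose $P$ and $Q$ are $r$-indistinguishable. For every $n$ and every $k^\ast\geq n$, the following hold.
\begin{enumerate}
\item[(a)] The alarm time of any monitor of degree $r$ has the same law under $\Pb_0$ and $\Pb_1$. This is so even if the monitor is designed with knowledge of $\X$, $P$, $Q$ and $k^\ast$.
\item[(b)] The distance matrix of any $r+1$ specified observations has the same law under $\Pb_0$ and $\Pb_1$. If $\ell s\leq r+1$, all joint moments up to degree $\ell$ of statistics of order $s$ therefore agree under the two laws.
\end{enumerate}
\end{theorem}

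\begin{corollary}\label{cor_energy}
Fix integers $a,b\geq1$ and a measurable function $h$. Let $\theta(P,Q)$ be the expectation of $h$ at the distance matrix of $a$ observations from $P$ and $b$ observations from $Q$, all independent. Assume that it exists for distributions with bounded supports. Then there are mutually singular distributions $P,Q$ on $C[0,1]$ with $\theta(P,Q)=\theta(P,P)$.
\end{corollary}

Thus, no choice of kernel and no finite increase in order produces an energy distance for all separable metric spaces. The same holds for distance covariance. If a fair coin decides whether $X$ is drawn from $P$ or from $Q$, then $X$ determines the coin. Yet, among $r+1$ independent copies, the distance matrix of the objects is independent of the coins.

\section{A Universal Monitor: Methodology and Theory}\label{sec_monitor}

We now let the order grow. Section~\ref{sec_prelim} introduces a discrepancy that separates all distributions, Section~\ref{sec_stat} builds the monitor, and Section~\ref{sec_theory} states its properties.

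\subsection{Preliminary Result}\label{sec_prelim}

For independent $Z,Z'\sim P$, consider the random ball $B=\{x:d(x,Z)\leq d(Z,Z')\}$. Define
\[
d_P(x,y)=\E\,|\id_B(x)-\id_B(y)|
\]
and
\begin{equation}\label{eq_D}
\D^2(P,Q)=\iint e^{-d_P(x,y)}\,d(Q-P)(x)\,d(Q-P)(y).
\end{equation}
The pseudometric $d_P$ is of negative type whatever $d$ may be. Equation~\eqref{eq_D} applies the second embedding of \citet{zks2026} to $d_P$ in place of $d$. The resulting kernel is a random-partition kernel \citep{dg2014}. Partitions generated by sample points also underlie universally consistent classification in metric spaces \citep{hanneke2021}.

\begin{lemma}\label{lem_char}
In every separable metric space, $\D^2(P,Q)>0$ whenever $P\neq Q$.
\end{lemma}

The balls are drawn from $P$ alone, so they can be taken from the historical sample even if $Q$ has a different support. The proof shows that $\D^2$ is the expectation of a bounded function of the distances among $2M+4$ observations, where $M$ is Poisson with mean one. A random order with mean six thus achieves what no fixed order can.

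\subsection{Monitoring Statistic}\label{sec_stat}

Fix a level $\gamma\in(0,1)$, a grid ratio $\varrho>1$ and a permitted degree $r_n\geq1$. Put $t_j=\lfloor n\varrho^j\rfloor$ for $j\geq-1$, and call $E_j=\{t_{j-1}+1,\dots,t_j\}$, $j\geq0$, the $j$th epoch.

\paragraph{Features.}
Let $K=\min\{r_n,\lfloor n^{1/3}\rfloor\}$ and $g=\lfloor t_{-1}/(2K)\rfloor$. For $i=1,\dots,K$, use the historical observations $Z_i=X_{(2i-1)g}$ and $Z_i'=X_{2ig}$ as landmarks, and set $B_i=\{x:d(x,Z_i)\leq d(Z_i,Z_i')\}$. Define
\[
\widehat d(x,y)=\frac1K\sum_{i=1}^K|\id_{B_i}(x)-\id_{B_i}(y)|.
\]
The kernel $e^{-\widehat d}$ is a product of $K$ positive definite kernels on $\{0,1\}$. Hence there are unit vectors $Y_t\in\mathbb{R}^{2^K}$, determined by the bits $\id_{B_i}(X_t)$, such that
\[
\langle Y_s,Y_t\rangle=e^{-\widehat d(X_s,X_t)}.
\]
Only these inner products are needed. Each new observation is compared with $Z_1,\dots,Z_K$ and nothing else, so the monitor has degree $r_n$.

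\paragraph{Checks.}
Check $j\geq1$ takes place at time $t_{2j+1}$ and compares $E_{2j-2}$ with $E_{2j+1}$. No epoch is used twice. Let
\[
R_j=\Big\lceil\log_2\frac{j(j+1)}{\gamma}\Big\rceil,
\qquad
w_j=\Big\lfloor\frac{\min\{|E_{2j-2}|,|E_{2j+1}|\}}{4R_j}\Big\rfloor .
\]
In each of the two epochs, cut the first $4R_jw_j$ time points into consecutive intervals of length $w_j$, and keep the $2R_j$ even-numbered intervals as windows. Let $V_{j,l}$ be the mean of $Y_t$ over the $l$th window of $E_{2j+1}$ minus its mean over the $l$th window of $E_{2j-2}$. Following the cross statistic of \citet{shekhar2022}, form
\[
\Psi_{j,l}=\langle V_{j,2l-1},V_{j,2l}\rangle,\qquad l=1,\dots,R_j.
\]
Record the sign of each $\Psi_{j,l}$, using an independent fair coin if $\Psi_{j,l}=0$. The alarm time $\tau_n$ is the time of the first check at which all $R_j$ signs are positive.

The procedure is unchanged if the distances are replaced by a strictly increasing function of them. In particular, it requires no kernel bandwidth.

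\subsection{Theoretical Properties under the Null and Alternative}\label{sec_theory}

Let $\beta(m)$ be the supremum over $t$ of the total variation distance, taken as a supremum over events, between the joint law of $(X_s)_{s\leq t}$ and $(X_s)_{s\geq t+m}$ and the product of their laws.

\begin{assumption}\label{ass}
There is a constant $b_\ast<\infty$, not depending on $n$, such that $\sum_{m\geq1}\beta(m)\leq b_\ast$.
\end{assumption}

This absolute regularity condition takes the place of the $\rho$-mixing condition of \citet{zks2026}. Below, $C$ and $n_0$ depend only on $\gamma$, $\varrho$ and $b_\ast$. They do not depend on the metric space or on the distributions.

\begin{theorem}\label{th_null}
Suppose Assumption~\ref{ass} holds. Under $H_0$, for $n\geq n_0$,
\[
\sup_{j\geq1}\Big|\Pb(\tau_n>t_{2j+1})-\prod_{i=1}^j(1-2^{-R_i})\Big|\leq Cn^{-1/3}.
\]
In particular, $\Pb(\tau_n<\infty)\leq\gamma+Cn^{-1/3}$.
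\end{theorem}

For power we use mixture alternatives, as do \citet{zks2026}. Given $Q\neq P$, $c_n\in(0,1]$ and $k^\ast\geq n$, let
\[
H_{1,n}:\quad X_t\sim P\ \text{ for }t\leq k^\ast,\qquad X_t\sim(1-c_n)P+c_nQ\ \text{ for }t>k^\ast .
\]
A fixed change corresponds to $c_n=1$.

\begin{theorem}\label{th_power}
Suppose Assumption~\ref{ass} holds. Under $H_{1,n}$, for $n\geq n_0$,
\[
\Pb\big\{\tau_n>\varrho^3(k^\ast+1)\big\}
\leq Cn^{-1/3}+\frac{C}{\D^2(P,Q)}
\bigg[\frac1{\sqrt K}+\frac{\{\log\log(16k^\ast/n)\}^2}{k^\ast c_n^2}\bigg].
\]
For fixed $P\neq Q$, this bound tends to zero if $r_n\to\infty$ and $\sqrt n\,c_n\to\infty$.
\end{theorem}

The monitor is open-ended. If it is stopped at a fixed horizon $Tn$, Theorem~\ref{th_power} covers every change with $\varrho^3(k^\ast+1)\leq Tn$, and $\varrho$ may be chosen as close to one as desired. The boundary $n^{-1/2}$ cannot be improved in general, even with full access to the objects. Indeed, for independent data with $\chi^2(Q,P)<\infty$, the $\chi^2$ divergence between the alternative and null laws up to time $Tn$ is at most $\{1+c_n^2\chi^2(Q,P)\}^{Tn}-1$. This tends to zero when $\sqrt n\,c_n\to0$.

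Call a sequence of monitors \emph{universally omnibus} if, in every separable metric space and for all $P\neq Q$ and $k^\ast=k^\ast_n\geq n$,
\[
\limsup_{n\to\infty}\Pb_0(\tau_n<\infty)\leq\gamma
\qquad\text{and}\qquad
\Pb_1(\tau_n<\infty)\to1 .
\]

\begin{corollary}\label{cor_iff}
A universally omnibus sequence of distance-based monitors of degrees $r_n$ exists if and only if $r_n\to\infty$. The condition is already necessary in the single space $C[0,1]$.
\end{corollary}

\section{Conclusion}\label{sec_concl}

Pairwise distances suffice for pivotal, omnibus monitoring at the $n^{-1/2}$ boundary in every separable metric space. What negative type provides is a bound on how many distances must be examined jointly. Without a condition on the space there is no such bound, although any rate of growth is enough.

The monitor of Section~\ref{sec_monitor} was designed to establish this threshold. Its delay bound is proportional to $k^\ast$, and we have not studied its finite-sample performance. The kernel $e^{-\widehat d}$ could also be combined with CUSUM detectors that scan every time point. Finally, the space in Theorem~\ref{th_pair} is bounded and complete but not compact. We do not know whether some fixed order suffices for all compact metric spaces.

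\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Lemma~\ref{lem_graph}}

We begin with a nested system of blocks. Fix an integer $m_0\geq17$ and put $m_{k+1}=m_k^2$.

\begin{lemma}\label{lem_design}
There are finite sets $\Omega_0,\Omega_1,\dots$ and random elements $I_k\in\Omega_k$ such that, for every $k\geq0$:
\begin{enumerate}
\item[(i)] each member of $\Omega_{k+1}$ is an $m_k$-element subset of $\Omega_k$, and two distinct members of $\Omega_{k+1}$ have at most $16$ elements in common;
\item[(ii)] given $(I_0,\dots,I_{k-1})$ and $I_{k+1}$, the element $I_k$ is uniformly distributed on $I_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N_k=m_k^4$, so that $N_{k+1}=N_k^2$. We construct inductively the set $\Omega_k$, a set of \emph{histories} of length $k$, and a \emph{pool} $F_h\subset\Omega_k$ of size $N_k$ for each such history $h$. The histories of length $k+1$ are the pairs $(h,i)$ with $i\in F_h$. There are thus $N_0\cdots N_{k-1}\leq N_k$ histories of length $k$. To start, let $\Omega_0$ be any set of size $N_0$, and let it be the pool of the empty history.

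Suppose level $k$ has been constructed. For each history $h$ of length $k$, draw $N_{k+1}$ uniformly random ordered partitions of $F_h$ into blocks of size $m_k$. All draws, for all histories, are independent. The total number of blocks is at most $N_k\cdot N_{k+1}\cdot N_k=m_k^{16}$.

Two blocks of the same partition are disjoint. Two blocks of different partitions are independent, and each is a uniform $m_k$-subset of its pool. They share $17$ or more elements with probability at most
\[
\binom{m_k}{17}\Big(\frac{m_k}{N_k}\Big)^{17}\leq m_k^{-34}.
\]
There are at most $m_k^{32}$ pairs of blocks. We can therefore fix an outcome in which no two blocks share more than $16$ elements. Since $m_k\geq17$, all blocks are then distinct. Let $\Omega_{k+1}$ be the set of these blocks, which gives (i). For $i\in F_h$, let $F_{(h,i)}$ consist of the blocks that contain $i$ in the partitions drawn for $h$. It has exactly $N_{k+1}$ members. This completes the induction.

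Now draw $I_0,I_1,\dots$ successively, with $I_k$ uniform on the pool of $(I_0,\dots,I_{k-1})$. Given $(I_0,\dots,I_{k-1})=h$, the pair $(I_k,I_{k+1})$ is uniform on all pairs $(i,I)$ such that $I$ is a block drawn for $h$ and $i\in I$. This gives (ii).
\end{proof}

\paragraph{The family $\V$.}
Let $\Omega$ be the disjoint union of the $\Omega_k$. A block $I\in\Omega_{k+1}$ plays two roles: it is an element of $\Omega$, and it is a subset of $\Omega_k\subset\Omega$. Let $\V$ be the family of nonempty finite sets $z\subset\Omega$ such that
\begin{equation}\label{eq_adm}
I\notin z\quad\Longrightarrow\quad|I\cap z|\leq16
\qquad\text{for every block }I\in\bigcup_{k\geq1}\Omega_k .
\end{equation}
This family is countable.

\paragraph{The measure $\nu$.}
Put $J=16r$ and fix distinct numbers $\theta_0,\dots,\theta_J\in(0,1)$. The Vandermonde matrix is invertible, so there are real numbers $a_0,\dots,a_J$, not depending on $m_0$, with
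\begin{equation}\label{eq_vander}
\sum_{l=0}^Ja_l\theta_l^{\,u}=u,\qquad u=0,1,\dots,J .
\end{equation}
Given the sequence $(I_k)$, form $U_{k,l}\subset I_{k+1}$ by deleting each element of $I_{k+1}$ independently with probability $\theta_l$. For $A\subset\{0,\dots,k-1\}$, define the random set
\[
x_{k,l,A}=\{I_j:j\in A\}\ \cup\ U_{k,l}\ \cup\ \{I_{k+1}\}\ \subset\ \Omega .
\]
This set belongs to $\V$. Indeed, it has at most one element in each $\Omega_j$ with $j\neq k$, so \eqref{eq_adm} needs checking only for $I\in\Omega_{k+1}$. If such an $I$ is not an element of $x_{k,l,A}$, then $I\neq I_{k+1}$. Lemma~\ref{lem_design}(i) then gives $|I\cap x_{k,l,A}|\leq|I\cap I_{k+1}|\leq16$. The singleton $\{I_0\}$ also belongs to $\V$. Set
\[
\pi=\law(\{I_0\}),\qquad
\lambda_k=\frac1{m_k}\sum_{l=0}^Ja_l\sum_{A\subset\{0,\dots,k-1\}}(-1)^{|A|}\,\law(x_{k,l,A}),\qquad
\nu=\pi+\sum_{k\geq0}\lambda_k .
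\]
Since $m_k\geq17^km_0$,
\[
\sum_{k\geq0}\|\lambda_k\|\leq\sum_{l=0}^J|a_l|\sum_{k\geq0}\frac{2^k}{m_k}\leq\frac2{m_0}\sum_{l=0}^J|a_l| .
\]
The series thus converges in total variation, and $\|\nu-\pi\|\leq\eps$ for large $m_0$.

\paragraph{The key identity.}
Let $H$ be a union of at most $r$ members of $\V$, possibly empty. We claim that
\begin{equation}\label{eq_avoid}
\nu\{x:x\cap H=\varnothing\}=1 .
\end{equation}
Write $\chi_j=\id\{I_j\in H\}$. Given the sequence $(I_j)$, the probability that $x_{k,l,A}$ is disjoint from $H$ equals
\[
\prod_{j\in A}(1-\chi_j)\cdot\theta_l^{\,|I_{k+1}\cap H|}\cdot(1-\chi_{k+1}).
\]
Also $\sum_A(-1)^{|A|}\prod_{j\in A}(1-\chi_j)=\chi_0\cdots\chi_{k-1}$, where an empty product equals one. Hence
\[
\lambda_k\{x:x\cap H=\varnothing\}
=\E\Big[\chi_0\cdots\chi_{k-1}(1-\chi_{k+1})\,\frac1{m_k}\sum_{l=0}^Ja_l\theta_l^{\,|I_{k+1}\cap H|}\Big].
\]
The integrand vanishes unless $I_{k+1}\notin H$. In that case \eqref{eq_adm}, applied to each set in the union $H$, gives $|I_{k+1}\cap H|\leq J$. By \eqref{eq_vander}, the sum over $l$ then equals $|I_{k+1}\cap H|$. By Lemma~\ref{lem_design}(ii),
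\[
\frac{|I_{k+1}\cap H|}{m_k}=\E\big[\chi_k\mid I_0,\dots,I_{k-1},I_{k+1}\big].
\]
It follows that
\[
\lambda_k\{x:x\cap H=\varnothing\}=\E[\chi_0\cdots\chi_k]-\E[\chi_0\cdots\chi_{k+1}] .
\]
We also have $\pi\{x:x\cap H=\varnothing\}=1-\E\chi_0$. Since $H$ is finite, $\chi_k=0$ for all large $k$. The sum telescopes to one, which proves \eqref{eq_avoid}.

Taking $H=\varnothing$ gives $\nu(\V)=1$. For $1\leq s\leq r$, inclusion--exclusion and \eqref{eq_avoid} show that the left side of \eqref{eq_null} equals
\[
\sum_{L\subset\{1,\dots,s\}}(-1)^{|L|}\,\nu\Big\{x:x\cap\bigcup_{i\in L}z_i=\varnothing\Big\}
=\sum_{L\subset\{1,\dots,s\}}(-1)^{|L|}=0 .
\]
This proves Lemma~\ref{lem_graph}. \qed

\subsection{Proof of Theorem~\ref{th_pair}}

The passage from graphs to a metric space follows the product construction of \citet{davies1971}.

\paragraph{The space.}
For $j\geq1$, let $(\V_j,\pi_j,\nu_j)$ be given by Lemma~\ref{lem_graph} with $\eps2^{-j}$ in place of $\eps$. On $\V_j$, let $d_j(x,y)$ be $0$ if $x=y$, $1$ if $x$ and $y$ are distinct and intersect, and $2$ if they are disjoint. This is a metric, because its nonzero values lie in $\{1,2\}$. Define
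\[
\X=\{0,1\}\times\prod_{j\geq1}\V_j,\qquad
d(x,y)=\max\Big\{|x_0-y_0|,\ \sup_{j\geq1}2^{-j}d_j(x_j,y_j)\Big\}.
\]
The diameter is one. The metric induces the product topology of countable discrete spaces, so $\X$ is separable. A Cauchy sequence is eventually constant in each coordinate, so $\X$ is complete. The nonzero distances belong to $\{2^{-j}:j\geq0\}$, and for $j\geq1$,
\begin{equation}\label{eq_ball}
\{x:d(x,z)\leq2^{-j}\}=\{x:\ x_0=z_0,\dots,x_{j-1}=z_{j-1},\ x_j\cap z_j\neq\varnothing\}.
\end{equation}
Here we used that $z_j$ is nonempty and so intersects itself.

\paragraph{The measures.}
Let $\mu_j=\nu_1\otimes\dots\otimes\nu_j\otimes\pi_{j+1}\otimes\pi_{j+2}\otimes\cdots$. Then
\[
\|\mu_j\|\leq\prod_{i\geq1}(1+\eps2^{-i})\leq e^{\eps},
\qquad
\|\mu_j-\mu_{j-1}\|\leq e^{\eps}\eps2^{-j}.
\]
So $\mu_j$ converges in total variation to a signed measure $\mu$ with $\|\mu\|\leq e^\eps$. Every factor has total mass one. Hence $\mu$ has total mass one, and its marginal on the first $j$ coordinates is $\nu_1\otimes\dots\otimes\nu_j$. Define
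\[
P=\frac{\delta_0\otimes\mu^++\delta_1\otimes\mu^-}{\|\mu\|},\qquad
Q=\frac{\delta_0\otimes\mu^-+\delta_1\otimes\mu^+}{\|\mu\|}.
\]
These are mutually singular probability measures, and $P-Q=(\delta_0-\delta_1)\otimes\mu/\|\mu\|$. Let $F_i=\{x:x_0=i\}$. The mass of $\mu^+$ is at least one, so $P(F_0)=Q(F_1)\geq e^{-\eps}\geq1-\eps$. This proves (b).

\paragraph{Agreement on intersections.}
A ball of radius at least one is all of $\X$ and may be omitted from the intersection. If all balls are omitted, there is nothing to prove. A ball of radius zero is a decreasing limit of balls of positive radius. We may therefore assume that there are between one and $r$ balls, with centres $z^{(i)}$ and radii $2^{-j_i}$, where $j_i\geq1$.

Let $j=\max_ij_i$. By \eqref{eq_ball}, a ball with $j_i=j$ fixes $x_0,\dots,x_{j-1}$, and a ball with $j_i<j$ restricts only these coordinates. The intersection is thus empty or of the form
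\[
\big\{x:\ x_0=y_0,\dots,x_{j-1}=y_{j-1},\ \ x_j\cap z_j^{(i)}\neq\varnothing\text{ for all $i$ with }j_i=j\big\}.
\]
Its $(P-Q)$-measure is a product, whose factor for coordinate $j$ is zero by \eqref{eq_null}. This proves (a).

By (a), the joint distribution functions of $(d(X,z_1),\dots,d(X,z_r))$ under $P$ and $Q$ agree for all $z_1,\dots,z_r\in\X$. By the Banach--Mazur theorem, every separable metric space is isometric to a subset of $C[0,1]$. The image $S$ of $\X$ is bounded, and it is closed because $\X$ is complete. The images of $P$ and $Q$ give the last assertion. \qed

\subsection{Proofs of Theorem~\ref{th_blind} and Corollary~\ref{cor_energy}}

(a) Fix a time $N$. We show that the probability of $\{\tau\leq N\}$ is unchanged when the distribution of one observation $X_t$, $n<t\leq N$, is switched from $P$ to $Q$. The other observations are independent, each with distribution $P$ or $Q$.

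Condition on the seed and on all $X_i$ with $i\leq N$ and $i\neq t$. These observations lie in $S$ almost surely. For $A\subset\{1,\dots,N\}\setminus\{t\}$ with $|A|\leq r$, let $G_A$ be the event that $\tau\leq N$ and that the indices compared with $t$ up to time $\tau$ are exactly those in $A$. These events partition $\{\tau\leq N\}$.

Whether $G_A$ occurs is a measurable function of $(d(X_t,X_i))_{i\in A}$. To evaluate it, run the monitor with these values, and declare that $G_A$ fails if the monitor compares $t$ with an index outside $A$. By $r$-indistinguishability, $G_A$ has the same conditional probability under $X_t\sim P$ and $X_t\sim Q$. Summing over $A$ proves the claim. Switching the observations with $k^\ast<t\leq N$ in turn gives $\Pb_0(\tau\leq N)=\Pb_1(\tau\leq N)$ for every $N$.

(b) Given $r$ of the observations, the distance matrix depends on the remaining one only through its distances to them. Its law is therefore unchanged when the distribution of that observation is switched, and we may again switch one at a time. A product of at most $\ell$ statistics of order $s$ has order $\ell s$, which gives the statement on moments.

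For Corollary~\ref{cor_energy}, apply (b) to the pair in $C[0,1]$ from Theorem~\ref{th_pair}, with $r=a+b-1$ and $n=k^\ast=a$. \qed

\subsection{Proof of Lemma~\ref{lem_char}}

Let $B_1,B_2,\dots$ be independent copies of $B$, generated by the pairs $(Z_i,Z_i')$. Let $\mathcal{C}_m$ be the partition of $\X$ generated by $B_1,\dots,B_m$. Two points $x,y$ lie in the same cell of $\mathcal{C}_m$ with probability $\{1-d_P(x,y)\}^m$. Expanding $e^{-d_P}=e^{-1}e^{1-d_P}$ and using Fubini's theorem gives
\[
\D^2(P,Q)=\sum_{m\geq0}\frac{e^{-1}}{m!}\,\E\sum_{G\in\mathcal{C}_m}\{Q(G)-P(G)\}^2 .
\]
Suppose this is zero. Then, almost surely, $P$ and $Q$ agree on the algebra generated by the $B_i$, and hence on the $\sigma$-algebra $\mathcal{B}$ that they generate. Let $S$ be the support of $P$. By separability, $P(S)=1$, and the pairs $(Z_i,Z_i')$ almost surely form a dense subset of $S\times S$. Fix an outcome with both properties.

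Every $x\in S$ lies in balls $B_i$ of arbitrarily small radius. If $x$ is isolated in $S$, some pair equals $(x,x)$. Otherwise, take $y\in S$ with $\delta=d(x,y)$ positive and as small as desired. Choose $i$ with $d(Z_i,x)<\delta/4$ and $d(Z_i',y)<\delta/4$. The radius of $B_i$ then lies between $\delta/2$ and $3\delta/2$, so $x\in B_i$.

Consequently, every closed set $F\subset S$ satisfies
\[
F=\bigcap_{l\geq1}\ \bigcup\big\{B_i:\ B_i\cap F\neq\varnothing,\ d(Z_i,Z_i')<1/l\big\}\in\mathcal{B}.
\]
Thus $P(F)=Q(F)$ for all such $F$. In particular $Q(S)=1$, and it follows that $P=Q$. \qed

\subsection{Proofs of Theorems~\ref{th_null} and~\ref{th_power} and Corollary~\ref{cor_iff}}

The positive constants $c$ and $C$ depend only on $\gamma$, $\varrho$ and $b_\ast$.

\paragraph{Decoupling.}
We have $R_j\leq C\log(j+1)$. Hence, for $n\geq n_0$ and all $j\geq1$,
\begin{equation}\label{eq_sizes}
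g\geq cn/K\geq1,\qquad w_j\geq cn\varrho^{2j}/R_j\geq1 .
\end{equation}
List the $2K$ landmarks and all windows in time order. Consecutive landmarks are $g$ apart, and each window of check $j$ is preceded by at least $w_j$ unused time points. Let $\Pb^\ast$ be the law under which these pieces are independent, while each keeps its own distribution.

The coefficients $\beta(m)$ are nonincreasing, so $\beta(m)\leq b_\ast/m$. Separate the pieces one at a time and use the triangle inequality. For every event $G$ determined by the coins and finitely many pieces, this gives
\begin{equation}\label{eq_decouple}
|\Pb(G)-\Pb^\ast(G)|
\leq2K\beta(g)+\sum_{j\geq1}4R_j\beta(w_j)
\leq\frac{CK^2}{n}+\frac Cn\sum_{j\geq1}\frac{R_j^2}{\varrho^{2j}}
\leq Cn^{-1/3}.
\end{equation}

\paragraph{Proof of Theorem~\ref{th_null}.}
Work under $\Pb^\ast$ and condition on the landmarks. The variables $\Psi_{j,l}$ use disjoint sets of windows, so they are independent. By stationarity, the two windows that form $V_{j,2l-1}$ have the same law. Exchanging them changes the sign of $\Psi_{j,l}$, so $\Psi_{j,l}$ is symmetric about zero. After ties are broken, the recorded signs are independent fair coins. Therefore
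\[
\Pb^\ast(\tau_n>t_{2j+1})=\prod_{i\leq j}(1-2^{-R_i}),
\]
and \eqref{eq_decouple} gives the first claim. The second follows by letting $j\to\infty$, since $\sum_i2^{-R_i}\leq\gamma\sum_i\{i(i+1)\}^{-1}=\gamma$. \qed

\paragraph{Proof of Theorem~\ref{th_power}.}
Choose $j\geq1$ with $t_{2j-2}\leq k^\ast<t_{2j}$. Then $E_{2j-2}$ lies before the change and $E_{2j+1}$ lies after it. By \eqref{eq_sizes} and the definition of $t_j$,
\begin{equation}\label{eq_j}
t_{2j+1}\leq\varrho^3(k^\ast+1),\qquad w_j\geq ck^\ast/R_j,\qquad R_j\leq C\log\log(16k^\ast/n).
\end{equation}

Write $\D^2=\D^2(P,Q)$, and define $\widehat\D^2$ by \eqref{eq_D} with $\widehat d$ in place of $d_P$. Under $\Pb^\ast$ the landmarks are independent with law $P$, so $\E^\ast|\widehat d(x,y)-d_P(x,y)|\leq1/(2\sqrt K)$ for all $x,y$. The function $e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, and $\|Q-P\|\leq2$. Hence $\E^\ast|\widehat\D^2-\D^2|\leq2/\sqrt K$, and
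\begin{equation}\label{eq_Dhat}
\Pb^\ast\big(\widehat\D^2<\D^2/2\big)\leq\frac4{\D^2\sqrt K}.
\end{equation}

Now condition on the landmarks. Each $V_{j,l}$ has the same mean $\Delta$, whose Euclidean norm satisfies $\|\Delta\|^2=c_n^2\widehat\D^2$. The kernel takes values in $[0,1]$. For $s<t$ in the same window, the definition of $\beta$ therefore gives
\[
\big|\E^\ast\langle Y_s,Y_t\rangle-\langle\E^\ast Y_s,\E^\ast Y_t\rangle\big|\leq\beta(t-s).
\]
It follows that $\E^\ast\|V_{j,l}-\Delta\|^2\leq2(1+2b_\ast)/w_j$. If $\|V_{j,l}-\Delta\|<\|\Delta\|/3$ for all $l\leq2R_j$, then
\[
\Psi_{j,l}\geq\Big(1-\frac23-\frac19\Big)\|\Delta\|^2>0\qquad\text{for all }l\leq R_j,
\]
so that $\tau_n\leq t_{2j+1}$. On $\{\widehat\D^2\geq\D^2/2\}$, Chebyshev's inequality and a union bound show that the conditional probability of $\{\tau_n>t_{2j+1}\}$ is at most
\[
\frac{72(1+2b_\ast)R_j}{w_j\,c_n^2\,\D^2}.
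\]
Combining this with \eqref{eq_decouple}, \eqref{eq_j} and \eqref{eq_Dhat} proves the stated bound. The last assertion follows because $\D^2>0$ by Lemma~\ref{lem_char}, and $\{\log\log(16u)\}^2/u$ is bounded for $u\geq1$. \qed

\paragraph{Proof of Corollary~\ref{cor_iff}.}
If $r_n\to\infty$, apply Theorems~\ref{th_null} and~\ref{th_power} with $c_n=1$. Otherwise, there is an $r$ such that $r_n\leq r$ along a subsequence. Take distinct $r$-indistinguishable distributions on $C[0,1]$ from Theorem~\ref{th_pair}. By Theorem~\ref{th_blind}(a), $\Pb_1(\tau_n<\infty)=\Pb_0(\tau_n<\infty)$ along this subsequence. Since $\gamma<1$, the two requirements cannot both hold. \qed

\end{document}
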